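\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{The Optimal Order of Model-Independent Adaptive Time Steps\\ for Neural Differential Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recurrent network whose hidden state follows an ordinary differential equation (RNN-ODE) is cheaper to train if each time series is shortened beforehand. The network is not yet known at that stage, so one shortened series has to serve a whole class of models. We determine the best possible order of preprocessing that keeps $n$ samples, in their original order, and holds each for a newly chosen positive time. For vector fields with $k\ge2$ bounded derivatives in the hidden state, the optimal worst-case error in the final state is $n^{-4k/(2k+1)+o(1)}$. This holds for bounded series and models smooth in the input, and for series bounded in $L^1$ and models affine in the input. The lower bound uses two input channels and three hidden units. Neither the length nor the steepness of the series enters the upper bound. With $M\le n^{1-\epsilon}$ equally spaced readouts, the optimal error is $n^{-2+o(1)}\max\{M,n^{2/(2k+1)}\}$. In particular, on bounded series, every order below two is attainable for the final states of all tanh networks of a given width with bounded weights. The construction is offline.
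\end{abstract}

\section{Introduction}

We study how far a time series can be shortened before it is passed to a continuous-time recurrent neural network. In the RNN-ODE model the hidden state solves $h'=f(h,x(t))$, where $x$ is the observed series, and the cost of training is proportional to the number of time steps. Series with spikes, jumps or fast oscillations are recorded on fine grids, which makes this number large.

Tan, Xie and Cheng \cite{txc} proposed to select the time steps once, in a preprocessing phase that sees the data but not the model. Their rule keeps time stamps where the series is steep. Their error bound is of first order in the step sizes and involves the local Lipschitz constants of the series. They asked for a theory that covers discontinuous as well as continuous data, and for more flexible schemes than dyadic merging. Behind both requests is a basic question: \emph{how accurate can $n$ time steps be, if they are chosen before the model is known?}

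We answer this question for schemes that choose both the samples to keep and the lengths of the steps. The answer does not involve the regularity of the data. It is set by the smoothness $k$ of the model in its hidden state, and the optimal order is
\[
\frac{4k}{2k+1}=\frac85,\ \frac{12}7,\ \frac{16}9,\ \dots\qquad (k=2,3,4,\dots).
\]
Our contributions are the following.
\begin{itemize}
\item We construct $n$ steps that reproduce the final state of all models in the class at once, with error $O(n^{-4k/(2k+1)+\epsilon})$ for any fixed $\epsilon>0$ (Theorem \ref{thm:upper}). For models smooth in the input, the series only has to be bounded. For models affine in the input, a bound on its $L^1$ norm suffices, so spikes may be arbitrarily tall.
\item We prove that the exponent is optimal when there are at least two input channels and three hidden units, even if samples may be averaged or reordered (Theorem \ref{thm:lower}).
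\item Under the same conditions we find the price of intermediate outputs. For $M\le n^{1-\epsilon}$ equally spaced readouts, the order is unchanged up to $M=n^{2/(2k+1)}$, and beyond that point the optimal error is $Mn^{-2+o(1)}$.
\end{itemize}
For comparison, holding samples between their original time stamps gives at most first order in the worst case. A deterministic rule that sees only steepness has no worst-case convergence at all (Proposition \ref{prop:limits}).

\subsection{Related Works}

\paragraph{Time Adaptivity.} The networks in \cite{kag,lem} multiply the vector field by a learned time modulator, and the solver in \cite{bbl} adapts its steps to a given equation. We also describe steps through a modulator, but as in \cite{txc} it is computed from the data alone. Randomized Euler schemes have order $1/2$ without regularity in time \cite{jn}.

\paragraph{Neural CDE.} Neural rough differential equations \cite{nrde} shorten a series by replacing windows with log-signatures. The network then receives a different kind of input, whereas our output is a subsequence that the original network can read. The limits in \cite{grz} concern a fixed controlled differential equation (CDE) whose input is unobserved between samples. In our problem the input is fully observed and the equation is unknown. Signed area is the obstruction in both problems.

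\paragraph{Approximation of Controls.} Replacing a measurable control by a step function is a classical problem. Rounding schemes give first order \cite{sbd}. Higher orders were obtained under conditions on the system or the control set \cite{v97,v10}, and by schemes built on iterated integrals \cite{gk}. Positivity of the steps is known to limit the order of splitting methods \cite{sheng}. We know of no published bound beyond first order for reweighted subsequences of an arbitrary series that is uniform over a smoothness class of models, and of no earlier appearance of the exponent $4k/(2k+1)$ in this problem. Our error analysis uses the standard expansion in Lie brackets \cite{ag}, and our lower bound starts from the isoperimetric extremality of the circle.

\paragraph{Vector Balancing.} Lemma \ref{lem:sparse} uses the idea of balancing vectors with a walk that preserves a fixed distribution \cite{lss}; see \cite{sv,at} for walks confined to a bounded set. Our walk confines signed areas as well as partial sums. We also use Carath\'eodory reduction, as in recombination \cite{ll}, and a selection theorem of B\'ar\'any and Grinberg \cite{bg}.

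\section{Problem Setup}\label{sec:setup}

\subsection{Data and Thinning}

A \emph{series} is a step function $x:[0,1]\to\R^D$ with values $x_1,\dots,x_N$ on consecutive sampling intervals. The number $N$ and the lengths of the intervals are arbitrary. An \emph{$n$-step thinning} of $x$ is given by indices $j_1<\dots<j_{n'}$, with $n'\le n$, and positive steps $\Delta_1,\dots,\Delta_{n'}$ with sum one. We identify it with the step function $\tilde x$ that holds $x_{j_1}$ for time $\Delta_1$, then $x_{j_2}$ for time $\Delta_2$, and so on.

\subsection{Objective}

For a model $f$, let $h_f^x(t)\in\R^d$ solve
\begin{equation}\label{eq:ode}
h'(t)=f(h(t),x(t)),\qquad h(0)=0.
\end{equation}
Our model classes are invariant under translations of $h$, so fixing $h(0)$ loses nothing. The state is read at a set $\T\subset(0,1]$ of $M$ times, with $1\in\T$. For a class $\F$ of models, put
\begin{equation}\label{eq:minimax}
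\err(x,\tilde x)=\sup_{f\in\F}\max_{s\in\T}\|h_f^{\tilde x}(s)-h_f^x(s)\|,
\qquad
\mathcal E(n,\T)=\sup_x\inf_{\tilde x}\err(x,\tilde x),
\end{equation}
where $\tilde x$ ranges over the $n$-step thinnings of $x$. The model is chosen after the thinning, as it is in training. The admissible series and models are specified in Assumption \ref{ass}.

We write $\|\cdot\|$ for the Euclidean norm, and $|\cdot|_\infty$, $|\cdot|_1$ for entrywise norms. The norm $\|\cdot\|_{C^k}$ is the supremum of all derivatives of order at most $k$.

\section{Method}\label{sec:method}

Fix an integer $k\ge2$ and $\epsilon\in(0,1)$. Section \ref{sec:loops} introduces the quantities to be controlled, Section \ref{sec:steps} gives the construction, and Section \ref{sec:cost} counts model evaluations.

\subsection{Time Modulators and Loops}\label{sec:loops}

We work with systems that are linear in $m$ features of the input. Both model classes of Section \ref{sec:theory} reduce to this case. Let $u:[0,1]\to[-1,1]^m$ be constant on each sampling interval. For a bounded measurable \emph{modulator} $w\ge0$, let $h^w$ solve
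\begin{equation}\label{eq:mod}
h'=w(t)\sum_{i=1}^m u_i(t)f_i(h),\qquad h(0)=0,
\end{equation}
and write $h$ for the solution with $w=1$. A sample on whose interval $w$ vanishes is discarded. For the other samples, $w$ only changes how long they act. We therefore look for a modulator with small support.

The notation $X\lesssim Y$ means $X\le Cm^pY$, where $C$ and $p$ depend only on $k$ and $\epsilon$. Tracking the dependence on $m$ will let us treat models that are nonlinear in the input.

Subdivide the sampling intervals into \emph{cells} of length at most $n^{-2}$. For words $\beta$ in the letters $1,\dots,m$, define iterated integrals by $S^\emptyset=1$ and $S^{\beta i}(t)=\int_0^tS^\beta u_i$. Let $\bar S^\beta$ be $S^\beta$ frozen at the left endpoint of each cell, so that $|S^\beta-\bar S^\beta|\le n^{-2}$. Let
\[
v:[0,1]\to[-1,1]^q,\qquad q=1+m+\dots+m^k,
\]
have as coordinates the functions $u_i\bar S^\beta$ with $|\beta|\le k-1$, together with the constant $1$. Its first $m$ coordinates are $u_1,\dots,u_m$. It is constant on each cell.

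For a bounded measurable function $a$ on an interval $I=[t_0,t_1]$, define its \emph{displacement} and \emph{area} by
\[
E_a(t)=\int_{t_0}^t a\,v,\qquad A_a(t)=\int_{t_0}^tE_a\,dE_a^\top,\qquad A_a=A_a(t_1).
\]
We call $a$ a \emph{loop} on $I$ if $E_a(t_1)=0$. The area $A_a$ of a loop is antisymmetric, it is quadratic in $a$, and it adds when loops are concatenated.

Sizes on $I$ are measured relative to the data on $I$. With $[\xi]_I=\int_I|\xi^\top v|$, define, for vectors and matrices,
\[
\|z\|_I=\sup_{[\xi]_I\le1}|\xi^\top z|,\qquad
\|B\|_I=\sup_{[\xi]_I,[\xi']_I\le1}|\xi^\top B\xi'|.
\]
These may be infinite. Since $|v|_\infty\le1$,
\begin{equation}\label{eq:abs}
|z|_\infty\le|I|\,\|z\|_I,\qquad |B|_\infty\le|I|^2\|B\|_I.
\end{equation}
Lemma \ref{lem:coord} shows that $\int_I\|v\|_I\le q$. The \emph{$R$-split} of $I$ is its partition into $R$ consecutive intervals $I_1,\dots,I_R$ of equal mass for the density $\|v(t)\|_I/q+1/|I|$. Thus
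\begin{equation}\label{eq:split}
\int_{I_\nu}\|v\|_I\le\frac{2q}R,\qquad |I_\nu|\le\frac{2|I|}R.
\end{equation}

\subsection{Adaptive Time Steps}\label{sec:steps}

The construction has three ingredients. The first discards most samples of an interval and leaves a small area.

\begin{lemma}[Sparsification]\label{lem:sparse}
Let $\sigma:I\to[\frac12,\frac32]$ be measurable and $0<\eta\le1$. There is a modulator $w$ on $I$, vanishing outside $\lesssim1/\eta$ cells, such that $a=w-\sigma$ is a loop with
\[
\|E_a(t)\|_I\le\eta,\qquad\|A_a(t)\|_I\le\eta^2\qquad(t\in I).
\]
\end{lemma}

The second cancels the areas left on $R$ short intervals by loops on their union.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $I_1,\dots,I_R$ be the $R$-split of $I$, let $\eta\ge0$, and let $B_\nu$ be antisymmetric matrices with $\|B_\nu\|_{I_\nu}\le\eta^2$. There are loops $a_1,\dots,a_q$ on $I$ with
\[
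\sup|a_i|\lesssim\eta,\qquad \sup_t\|E_{a_i}(t)\|_I\lesssim\frac\eta R,\qquad
\Big\|\sum_\nu B_\nu+\sum_iA_{a_i}\Big\|_I\lesssim\frac{\eta^2}{R^2}.
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:method}. The third ingredient is a known result.

\begin{lemma}[B\'ar\'any and Grinberg \cite{bg}]\label{lem:bg}
Let $C_1,C_2,\dots$ be finite subsets of the unit ball of a norm on $\R^r$, each with $0$ in its convex hull. There are $c_l\in C_l$ such that every partial sum $c_1+\dots+c_l$ has norm at most $2r$.
\end{lemma}

A cancelling loop causes an error of its own, proportional to its displacement. Its area, however, is quadratic in the displacement. We can therefore replace $K$ loops by a single one that is $\sqrt K$ times larger. This supplies the same area on average, and it divides the total displacement by $\sqrt K$. Algorithm \ref{alg} computes cancelling loops on a tree of intervals and then runs only a few of them, amplified in this way. The threshold $\Gamma\lesssim1$ is fixed in the proof of Proposition \ref{prop:core}.

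\begin{algorithm}[t]
\caption{Model-independent selection of time steps.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} features $u$; readout times $\T$; an integer $n\ge M$; parameters $k,\epsilon$.
\STATE Put $K=\max\{M,\lceil n^{2/(2k+1)}\rceil\}$. If $\Gamma K^2\le n$, put $J=\lceil1/\epsilon\rceil$ and $R=\lceil K^{1/(2J)}\rceil$. Otherwise put $J=0$ and $R=1$. Let $\eta_j=KR^j/n$.
\STATE Cut $[0,1]$ at $\T$ and at the multiples of $1/K$ to get the nodes of level $0$. For $j<J$, the children of a node of level $j$ form its $R$-split. The nodes of level $J$ are the leaves.
\STATE On each leaf $I$, get $w_I$ from Lemma \ref{lem:sparse} with $\sigma=1$ and $\eta=\eta_J$. Put $B_I=A_{w_I-1}$.
\FOR{$j=J-1$ down to $0$, and each node $I$ of level $j$}
\STATE Apply Lemma \ref{lem:cancel} to the matrices $B_{I'}$ of the children, with the least admissible $\eta$, to get $a_{I,1},\dots,a_{I,q}$. Put $B_I=\sum_{I'}B_{I'}+\sum_iA_{a_{I,i}}$.
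\ENDFOR
\FOR{$j=0$ to $J-1$}
\STATE Call a node \emph{free} if no proper ancestor is selected. In time order, divide the free nodes of level $j$ into groups of $K$, the last possibly smaller.
\STATE For each group, let $\mathcal G$ list the $\gamma\le qK$ loops $a_{I,i}$ of its nodes. Choose one loop per group by applying Lemma \ref{lem:bg} to the sets $\{\gamma A_a-\sum_{a'\in\mathcal G}A_{a'}:a\in\mathcal G\}$, with the norm $|\cdot|_\infty$ scaled by the size of their largest element.
\STATE For each chosen loop $a$, mark its node $I$ as \emph{selected}. Get $w_I$ from Lemma \ref{lem:sparse} with $\sigma=1+\sqrt\gamma\,a$ and $\eta=\eta_j$.
\ENDFOR
\STATE {\bf Output:} $w$, equal to $w_I$ on each selected node and each free leaf $I$.
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}\label{sec:cost}

The preprocessing is done once per series and never evaluates a model. Although \eqref{eq:minimax} is stated for exact flows, the same accuracy is reached with $O(n)$ evaluations of $f$.

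Put $\rho(x)=\max\{1,|x|_\infty\}$. The thinnings of Theorem \ref{thm:upper} satisfy $\int\rho(\tilde x)\le\int\rho(x)$, which is bounded under Assumption \ref{ass}. Cut their steps at $\T$ and at the points that divide $\int\rho(\tilde x)$ into $n$ equal parts. This gives at most $3n$ steps. On each, the equation is autonomous and the step length times $\|f(\cdot,\tilde x)\|_{C^2}$ is $O(1/n)$. The explicit midpoint rule therefore has local error $O(n^{-3})$ and global error $O(n^{-2})$. It uses at most $6n$ evaluations, whatever the original length $N$.

\section{Theory}\label{sec:theory}

Section \ref{sec:upper} gives the approximation guarantee and Section \ref{sec:lower} its optimality. The proofs are in Appendix \ref{app}.

\subsection{Approximation Analysis}\label{sec:upper}

\begin{assumption}\label{ass}
Let $k\ge2$ be an integer. The admissible series and the class $\F$ are given by one of the following.
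\begin{itemize}
\item[(A)] The series satisfy $\int_0^1|x|_\infty\le\Lambda$. The class consists of all $f(h,x)=f_0(h)+\sum_{i=1}^Dx^{(i)}f_i(h)$ with $\sum_i\|f_i\|_{C^k(\R^d)}\le L$. Here $\Lambda\ge1$ and $L>0$ are fixed.
\item[(B)] The series take values in $[-1,1]^D$. The class consists of all $f$ whose derivatives $\partial_h^\alpha\partial_x^{\alpha'}f$ are continuous and bounded by $L_{|\alpha'|}$ on $\R^d\times[-2,2]^D$, for $|\alpha|\le k$ and all $\alpha'$. Here $L_0,L_1,\dots$ are fixed positive numbers.
\end{itemize}
\end{assumption}

We first bound the error of every model by quantities that depend only on the data and the modulator.

\begin{lemma}\label{lem:error}
Let $\mathcal P$ be a partition of $[0,1]$ into intervals, and let $w$ be a modulator such that $w-1$ is a loop on each $I\in\mathcal P$. Let $E,A$ be the displacement and area of $w-1$ on $[0,1]$. If $\sum_i\|f_i\|_{C^k}\le L$ in \eqref{eq:mod}, then at every endpoint $s$ of an interval of $\mathcal P$,
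\[
\|h^w(s)-h(s)\|\lesssim C_{d,L}\Big(\sum_{I\in\mathcal P}|I|^k\sup_I|E|_\infty+\sup_t|E(t)|_\infty^2+\sup_t|A(t)|_\infty+n^{-2}\Big),
\]
where $C_{d,L}$ depends only on $d$, $L$ and $k$.
\end{lemma}

\begin{proposition}\label{prop:core}
For $1\le M\le n$, Algorithm \ref{alg} is well defined. Its output vanishes outside $\lesssim n$ cells and satisfies $\int_0^swv=\int_0^sv$ for all $s\in\T$. For every system \eqref{eq:mod} with $\sum_i\|f_i\|_{C^k}\le L$,
\[
\max_{s\in\T}\|h^w(s)-h(s)\|\lesssim C_{d,L}\,K\,n^{-2+\epsilon}.
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, let $\epsilon\in(0,1)$ and let $\T$ consist of $M\le n^{1-\epsilon}$ readout times. Every admissible series $x$ has an $n$-step thinning $\tilde x$ with
\begin{equation}\label{eq:upper}
\err(x,\tilde x)\le C\,n^{-2+\epsilon}\max\{M,n^{2/(2k+1)}\}.
\end{equation}
The constant depends only on $\epsilon,k,d,D$ and the bounds in Assumption \ref{ass}. In each of the two settings, the thinning is determined from $x,\T,n,k,\epsilon$ alone.
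\end{theorem}

\begin{remark}[Networks and spikes]
The fields $\tanh(W[h,x]+b)$ used in \cite{txc}, with $W$ bounded, satisfy (B) for every $k$. Taking $k$ large gives final-state error $O(n^{-2+\epsilon})$ for all these weights simultaneously. Setting (A) covers event data in which $x_j$ is a count divided by the bin width. There $\int|x|$ is the number of events, and the constant does not depend on the bin width.
\end{remark}

\begin{remark}[Training]
Consider a loss that averages uniformly Lipschitz functions of the states $h(s)$, $s\in\T$, over a collection of series. Thinning each series changes this loss by at most a constant times \eqref{eq:upper}, uniformly over $\F$. A minimizer of the thinned loss over any subset of $\F$ therefore minimizes the full-resolution loss over that subset to the same order.
\end{remark}

\subsection{Optimality of the Order}\label{sec:lower}

\begin{theorem}\label{thm:lower}
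Under Assumption \ref{ass}, let $D\ge2$, $d\ge3$, $1\le M\le n$ and $\T=\{1/M,2/M,\dots,1\}$. There is an admissible series $x$ such that every step function $y$ with at most $n$ pieces, and with values in the convex hull of the samples of $x$, satisfies
\[
\err(x,y)\ge c\,n^{-2}\max\{M,n^{2/(2k+1)}\}.
\]
Here $c>0$ does not depend on $n$ or $M$. Together with Theorem \ref{thm:upper}, this gives
\[
\mathcal E(n,\{1\})=n^{-4k/(2k+1)+o(1)}.
\]
\end{theorem}

\begin{remark}[Origin of the exponent]
The hard series rotates with frequency $\omega$. Following it with $n$ steps loses signed area $\omega/n^2$. The loss can be made up only by a displacement of $L^2$ norm at least of order $1/n$. This displacement is least visible when it is concentrated on one period, and even then some $C^k$ model detects it with strength $\omega^{1/2-k}/n$. The two errors agree at $\omega=n^{2/(2k+1)}$. The amplified loops in Algorithm \ref{alg} achieve the same concentration for an arbitrary series.
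\end{remark}

Finally, one needs both new step lengths and more information than steepness. The scheme of \cite{txc}, with its maximum-variation monitor, is subject to both restrictions below.

\begin{proposition}\label{prop:limits}
Consider the scalar model $h'=x$, the readout $\T=\{1\}$, and series in $[-1,1]$ on an even number $N$ of equal sampling intervals. Suppose a rule keeps at most $n$ samples.
\begin{enumerate}
\item If it keeps the first sample, and holds each kept sample from its original time stamp to the next kept one, its worst-case error is at least $\frac1{2n}-\frac1{2N}$.
\item If its indices and steps are a deterministic function of the slopes $N|x_j-x_{j-1}|$, its worst-case error is at least $\frac12-\frac nN$.
\end{enumerate}
\end{proposition}

\section{Discussion}

For the classes in Assumption \ref{ass}, the accuracy of time steps chosen before training has a sharp exponent that does not depend on the regularity of the data. The relevant quantities are the displacement and the signed area created by discarding samples.

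Several questions remain. The upper and lower bounds differ by a factor $n^\epsilon$, and we do not know whether it can be removed. The lower bound concerns the full smoothness class, so a particular parametric family may allow a better order. The construction looks at the whole window. It suits the compression of recorded inputs, but one-step forecasting would need a causal version to keep future values out of the steps. Finally, the constants are large, and we have not tested the construction numerically.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}\label{app}

\subsection{Proofs in Section \ref{sec:method}}\label{app:method}

Let $V_I$ be the span of the values that $v$ takes on subintervals of $I$, and let $r=\dim V_I\le q$. Then $\|\cdot\|_I$ is a norm on $V_I$, with dual norm $[\cdot]_I$, and it is infinite off $V_I$. Likewise, $\|B\|_I$ is finite exactly when $B\in V_I\otimes V_I$.

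\begin{lemma}[Normalized coordinates]\label{lem:coord}
There are a basis of $V_I$ and a measurable $c:I\to[-1,1]^r$ such that, in the coordinates of this basis,
\[
\int_I|v|_1=r,\quad \int_Ic\,v^\top=\Id,\quad |z|_\infty\le\|z\|_I\le|z|_1,\quad |B|_\infty\le\|B\|_I\le r^2|B|_\infty.
\]
In particular $\int_I\|v\|_I\le q$.
\end{lemma}

\begin{proof}
By Auerbach's lemma, $V_I$ has a basis $e_1,\dots,e_r$ of unit vectors whose coordinate functionals also have norm one. This gives $\int_I|v_i|=1$ and the norm inequalities. The set $\{\int_Igv:|g|\le1\}$ is compact and convex with support function $[\cdot]_I$, so it is the unit ball of $\|\cdot\|_I$. Hence $e_i=\int_Ic_iv$ for some $|c_i|\le1$.
\end{proof}

For absolutely continuous paths $G,H$ starting at zero, put $\TV(H)=\int|H'|_\infty$. Integration by parts gives, up to any time $t$,
\begin{equation}\label{eq:cross}
\Big|\int(G+H)\,d(G+H)^\top-\int G\,dG^\top-\int H\,dH^\top\Big|_\infty\le3\sup|G|_\infty\TV(H).
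\end{equation}
We also have $|\int H\,dH^\top|_\infty\le\sup|H|_\infty\TV(H)\le\TV(H)^2$.

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Work in the normalized coordinates of $I$, and let $0<\tau\le1/(4r)$. Put $\bar v=(v,|v|_1)\in\R^{r+1}$. Let $Q_1,Q_2,\dots$ be the pieces into which the cells cut $I$, and let $y_j=\int_{Q_j}\sigma\bar v$. These vectors are nonzero, and $\sum_j|y_j|_1\le3r$.

\emph{Step 1: a measure-preserving walk.} Consider states $\zeta=(e,\Omega)$, where $e\in\R^{r+1}$ and $\Omega$ is an antisymmetric matrix of size $r+1$. For $y\ne0$ define
\[
\Phi_s(e,\Omega)=\big(e+sy,\ \Omega+s(ey^\top-ye^\top)\big),\qquad
\mathcal B=\{|e|_\infty\le\tau,\ |\Omega|_\infty\le(r+1)\tau^2\}.
\]
The maps $\Phi_s$ form a volume-preserving flow whose orbits are straight lines. For $\zeta$ in the interior of the box $\mathcal B$, the set $\{s:\Phi_s\zeta\in\mathcal B\}$ is a compact interval of some length $\ell>0$. Let $\lambda$ be the least number in $\{0,\ell,2\ell,\dots\}$ with $\Phi_{\lambda-1}\zeta\in\mathcal B$, and put $T_y\zeta=\Phi_{\lambda-1}\zeta$.

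On each chord, $T_y$ is the rotation $s\mapsto s-1$ modulo $\ell$. The parametrization $(\zeta_0,s)\mapsto\Phi_s\zeta_0$, with $\zeta_0$ in the hyperplane $\{y^\top e=0\}$, is a bijection with constant Jacobian. By Fubini's theorem, $T_y$ preserves the uniform distribution on $\mathcal B$. Moreover $\lambda\ne0$ only if $\Phi_{-1}\zeta\notin\mathcal B$. A union bound over the coordinates shows that this has probability at most
\[
\sum_i\frac{|y^{(i)}|}{2\tau}+\sum_{i<l}\frac{\tau(|y^{(i)}|+|y^{(l)}|)}{2(r+1)\tau^2}\le\frac{|y|_1}\tau.
\]

Start from a uniform state $(e_0,\Omega_0)$ and apply $T_{y_1},T_{y_2},\dots$ in turn, obtaining $\lambda_1,\lambda_2,\ldots\ge0$. Every state is uniform, so the expected number of nonzero $\lambda_j$ is at most $3r/\tau$. Fix a starting state for which the walk is defined and the number is at most this.

Let $\lambda(t)=\lambda_j$ on $Q_j$ and $\bar G(t)=\int^t(\lambda-1)\sigma\bar v$. Put $e=e_0+\bar G$ and $\Omega=\Omega_0+\int(e\,de^\top-de\,e^\top)$. Since $\bar v$ is constant on $Q_j$, the pair $(e,\Omega)$ traverses the segment between two consecutive states, and so stays in $\mathcal B$. In particular $|\bar G|_\infty\le2\tau$. Adding the symmetric and antisymmetric parts gives
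\[
2\int^t\bar G\,d\bar G^\top=\bar G\bar G^\top+\Omega-\Omega_0-(e_0\bar G^\top-\bar Ge_0^\top),
\]
whose entries are $\lesssim\tau^2$. The last coordinate of $\bar G$ gives $\int_I\lambda\sigma|v|_1\le2r+2\tau$.

\emph{Step 2: closing the loop.} Let $G$ consist of the first $r$ coordinates of $\bar G$, and let $z$ be its final value. Put
\[
\theta=4r\tau\le1,\qquad \psi=\theta\sigma-(1-\theta)c^\top z.
\]
Since $|c^\top z|\le\theta/2$, we have $0\le\psi\le2\theta$. Apply Carath\'eodory's theorem for cones to the vectors $\int_{Q_j}\psi\bar v$. It yields $\tilde\psi\ge0$, supported on at most $r+1$ of the $Q_j$, with $\int\tilde\psi\bar v=\int\psi\bar v$. Define $w=(1-\theta)\lambda\sigma+\tilde\psi$. Then
\[
\int_Iwv=(1-\theta)\Big(\int_I\sigma v+z\Big)+\theta\int_I\sigma v-(1-\theta)z=\int_I\sigma v,
\]
so $a=w-\sigma$ is a loop. Its displacement is $G+H$, where $H'=(\tilde\psi-\theta\lambda\sigma)v$ and
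\[
\TV(H)\le2\theta r+\theta(2r+2\tau)\lesssim\tau.
\]
By \eqref{eq:cross} and Lemma \ref{lem:coord}, $\|E_a(t)\|_I\lesssim\tau$ and $\|A_a(t)\|_I\lesssim\tau^2$. Take $\tau=\eta/(Cm^p)$ with $C,p$ large enough. The support of $w$ lies in at most $3r/\tau+r+1\lesssim1/\eta$ cells.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cancel}]
If $\eta=0$, take zero loops. Otherwise we may assume $\eta=1$ by homogeneity. Put $\theta=2q/R$.

On $I_\nu$, in its own normalized coordinates and with its own function $c$, define $b=B_\nu c$. Then
\[
\int_{I_\nu}b\,v^\top=B_\nu,\qquad\|b\|_{I_\nu}\le q^2,
\]
and both statements are independent of coordinates. By \eqref{eq:split}, $[\xi]_{I_\nu}\le\theta[\xi]_I$ for every $\xi$. Hence $\|b\|_I\le q^2\theta$ throughout $I$.

From now on use the normalized coordinates and the function $c$ of $I=[t_0,t_1]$. Because each $B_\nu$ is antisymmetric, $\int_{t_0}^t(bv^\top+vb^\top)$ vanishes at the endpoints of every $I_\nu$. Between them its entries are at most $2q^2\theta^2$ in absolute value, by \eqref{eq:split}. So, with $\kappa=2q^{3/2}\theta\lesssim1/R$, the matrix
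\[
\Sigma(t)=\kappa^2\Id-\int_{t_0}^t(bv^\top+vb^\top)
\]
has its eigenvalues in $[\kappa^2/2,3\kappa^2/2]$. Solve the $r\times r$ matrix equation
\[
F'=v\,g^\top,\qquad g=-F^{-1}b,\qquad F(t_0)=\kappa\Id.
\]
While the solution exists, $(FF^\top)'=-(vb^\top+bv^\top)$, so $FF^\top=\Sigma$. Thus $F$ stays in a compact set of invertible matrices, and the solution exists on all of $I$. It satisfies $|F|_\infty\le2\kappa$ and $\|g\|\le\sqrt2\|b\|/\kappa\le q$.

The columns of $F$ satisfy $F_i'=g_iv$, and
\[
\sum_i\int_IF_i\,dF_i^\top=\int_IFg\,v^\top=-\sum_\nu B_\nu.
\]
Replace $F_i$ by $G_i=F_i-F_i(t_0)$. This changes each integral by $\lesssim\kappa^2$. Now put $a_i=g_i-c^\top G_i(t_1)$. It is a loop with $\sup|a_i|\lesssim1$, and its displacement is $G_i+H_i$ with $\TV(H_i)\lesssim\kappa$. The displacement is therefore $\lesssim\kappa$, and by \eqref{eq:cross} the area differs from $\int_IG_i\,dG_i^\top$ by $\lesssim\kappa^2$. Lemma \ref{lem:coord} converts these bounds to the norm $\|\cdot\|_I$. Add zero loops if $r<q$.
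\end{proof}

\subsection{Proofs in Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:error}]
In this proof, multiplicative constants may also depend on $d$ and $L$. Put $a=w-1$ and $e=\sup|E|_\infty$. Since $1$ is a coordinate of $v$, we have $\int w=1$ and $\int|a|\le2$. For $i\le m$ we have $dE_i=au_i\,dt$.

\emph{Step 1: linearization.} Let $U'=\sum_iu_iDf_i(h)U$ with $U(0)=\Id$, and define
\[
P_i=U^{-1}f_i(h),\qquad Q_i=U^{-1}Df_i(h)U,\qquad z=U^{-1}(h^w-h).
\]
The matrices $U$, $U^{-1}$ and $\sum_iu_iQ_i$ are bounded independently of $m$. The functions $P_i,Q_i$ are bounded and Lipschitz, because $k\ge2$. Taylor's formula gives
\[
z'=a\sum_iu_i(P_i+Q_iz)+\mathcal R,\qquad\|\mathcal R\|\le Cw\min\{\|z\|,\|z\|^2\},
\]
with $C$ independent of $m$. So the Gr\"onwall factors below are independent of $m$.

Let $Y(t)=\sum_i\int_0^tP_i\,dE_i$. Integrating by parts, $Y=\sum_iP_iE_i-Z$, where $Z(t)=\sum_i\int_0^tE_iP_i'$. Hence $Y$, $Z$ and $Z'$ are all $\lesssim e$, and Gr\"onwall's inequality gives $\sup\|z\|\lesssim e$. Next,
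\[
(z-Y)(t)=\sum_{i,l}\int_0^tQ_lP_i\,dA_{il}-\sum_l\int_0^tQ_lZ\,dE_l+\int_0^ta\sum_lu_lQ_l(z-Y)+\int_0^t\mathcal R.
\]
Integration by parts bounds the first sum by $\lesssim\sup|A|_\infty$ and the second by $\lesssim e^2$. The last term is $\lesssim e^2$. A second use of Gr\"onwall's inequality yields
\begin{equation}\label{eq:lin}
\sup\|z-Y\|\lesssim e^2+\sup|A|_\infty.
\end{equation}

\emph{Step 2: the linear term.} Fix $I\in\mathcal P$. For a vector field $g$ write $P_g=U^{-1}g(h)$. We claim that for $0\le j\le k$ and $\|g\|_{C^j}\lesssim1$ there is
\[
\Pi_g=\sum_{|\beta|<j}\pi_\beta S^\beta,\qquad \sum_\beta\|\pi_\beta\|\lesssim1,
\]
such that on $I$ we have $\|P_g-\Pi_g\|\lesssim|I|^j$ and, if $j\ge1$, $\|(P_g-\Pi_g)'\|\lesssim|I|^{j-1}$.

For $j=0$ take $\Pi_g=0$. For $j\ge1$, differentiation gives $P_g'=\sum_lu_lP_{g_l}$, where $g_l=Dg\,f_l-Df_l\,g$ has $\|g_l\|_{C^{j-1}}\lesssim1$. Take $\Pi_g(t)=\pi_\emptyset+\sum_l\int_0^tu_l\Pi_{g_l}$, with $\pi_\emptyset$ chosen so that $\Pi_g=P_g$ at the left endpoint of $I$. The claim follows by induction.

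Apply it with $j=k$ and $g=f_i$. Since $E$ vanishes at both ends of $I$,
\[
\Big\|\int_I(P_i-\Pi_{f_i})\,dE_i\Big\|=\Big\|\int_IE_i(P_i-\Pi_{f_i})'\Big\|\lesssim|I|^k\sup_I|E|_\infty.
\]
The loop property gives $\int_Iau_i\bar S^\beta=0$ for $|\beta|<k$, so $\|\int_I\Pi_{f_i}\,dE_i\|\lesssim n^{-2}\int_I|a|$. Summing over $i$ and over $I\subset[0,s]$ bounds $Y(s)$. Together with \eqref{eq:lin}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
Sizes of vectors and matrices are measured by $|\cdot|_\infty$ in the original coordinates unless stated otherwise, and $O(Y)$ denotes a term of size $\lesssim Y$.

The selected nodes and the free leaves form a partition $\mathcal P$ whose endpoints include $\T$. On each part, $w-1$ is a loop, being a sum of at most two loops. This gives $\int_0^swv=\int_0^sv$ for $s\in\T$. We have $K\le n$ and $R\le2n^\epsilon$. By Lemma \ref{lem:error}, it remains to check that the algorithm is well defined, to count cells, and to show
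\begin{equation}\label{eq:goal}
\sum_{I\in\mathcal P}|I|^k\sup_I|E|_\infty+\sup|E|_\infty^2+\sup|A|_\infty\lesssim\frac{KR}{n^2}.
\end{equation}

Suppose first that $\Gamma K^2>n$, so $J=0$. There are at most $2K$ leaves, each of length at most $1/K$, and $\eta_0=K/n\le1$. They use $\lesssim n$ cells in total. By \eqref{eq:abs}, $|E|_\infty\le1/n$ and $|A|_\infty\le2K/n^2$. The first term of \eqref{eq:goal} is at most $K^{1-k}/n\le\Gamma K/n^2$. This settles the case.

Now let $\Gamma K^2\le n$. The depth $J$ depends only on $\epsilon$, and $\sqrt K\le R^J\le2^J\sqrt K$. Level $j$ has at most $2KR^j$ nodes, each of length at most $2^j/(KR^j)$. We require $\Gamma\ge2^J$, which ensures $\eta_j\le\eta_J\le1$.

\emph{Step 1: sizes on the tree.} By Lemmas \ref{lem:sparse} and \ref{lem:cancel} and induction from the leaves, a node $I$ of level $j$ has an antisymmetric $B_I$ with $\|B_I\|_I\lesssim\eta_j^2$. If $j<J$, each of its loops $a=a_{I,i}$ has $\sup|a|\lesssim\eta_{j+1}$ and $\|E_a\|_I\lesssim\eta_j$. The constants compound only $J$ times, which the notation $\lesssim$ permits. As $|I|\eta_j\lesssim1/n$, \eqref{eq:abs} gives
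\begin{equation}\label{eq:sizes}
B_I=O(n^{-2}),\qquad E_a(t)=O(n^{-1}),\qquad\TV(E_a)\lesssim R/n,\qquad A_a(t)=O(R/n^2).
\end{equation}
An amplified loop satisfies $\sqrt\gamma\sup|a|\lesssim\sqrt K\eta_J\lesssim K^2/n$, with constants that do not involve $\Gamma$. Fix $\Gamma\lesssim1$ so large that $\sqrt\gamma\sup|a|\le1/2$. Then every use of Lemma \ref{lem:sparse} is legitimate. So is every use of Lemma \ref{lem:bg}, because $\gamma A_a-\sum_{a'}A_{a'}$ averages to zero over $a\in\mathcal G$.

\emph{Step 2: counting.} At most $2R^j$ nodes of level $j$ are selected, and each has $\lesssim R^{J-j}$ descendants. Therefore
\begin{equation}\label{eq:count}
\#\{\text{nodes that are selected or not free}\}\lesssim R^J\lesssim\sqrt K.
\end{equation}
A part of $\mathcal P$ at level $j$ uses $\lesssim n/(KR^j)$ cells. The total over all levels is $\lesssim n$.

\emph{Step 3: displacement.} On a free leaf, the displacement is $O(1/n)$ and the area accumulated from its left endpoint is $O(n^{-2})$. On a selected node with chosen loop $a$, we have $E=\sqrt\gamma E_a+G$, where $G$ is the displacement from Lemma \ref{lem:sparse}. It satisfies $G=O(1/n)$ and has area $O(n^{-2})$ at all times. By \eqref{eq:cross} and \eqref{eq:sizes}, on such a node
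\begin{equation}\label{eq:selected}
E(t)=O(\sqrt K/n),\qquad A_{w_I-1}(t)=\gamma A_a(t)+O(\sqrt KR/n^2).
\end{equation}
Hence $\sup|E|_\infty^2\lesssim K/n^2$. Separating the leaves from the selected nodes,
\[
\sum_{I\in\mathcal P}|I|^k\sup_I|E|_\infty\lesssim\frac{K^{-3(k-1)/2}}n+\sum_{j<J}R^j(KR^j)^{-k}\frac{\sqrt K}n\lesssim\frac{K^{1/2-k}}n\le\frac K{n^2}.
\]
The second inequality uses $k\ge2$, and the third uses $K^{k+1/2}\ge n$.

\emph{Step 4: area.} Fix $t$. Summing over all nodes $I\subset[0,t]$ of level $j$, put
\[
\mathcal D_j=\sum_IB_I,\qquad\mathcal C_j=\sum_I\sum_iA_{a_{I,i}}.
\]
At most one node of level $j$ contains $t$ in its interior, and it has $R$ children. So the definition of $B_I$ and \eqref{eq:sizes} give $\mathcal D_j=\mathcal D_{j+1}+\mathcal C_j+O(R/n^2)$. Since $\mathcal D_0=O(K/n^2)$, telescoping yields
\begin{equation}\label{eq:tele}
\mathcal D_J+\sum_{j<J}\mathcal C_j=O(KR/n^2).
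\end{equation}
We compare this with $A(t)$, which is the sum of the areas of the parts of $\mathcal P$ inside $[0,t]$ and of at most one incomplete part.
\begin{itemize}
\item The incomplete part contributes $O(KR/n^2)$, by Step 3 and \eqref{eq:sizes}.
\item The free leaves contribute $\mathcal D_J+O(\sqrt K/n^2)$, by \eqref{eq:count}.
\item Replacing the area of each selected node by $\gamma A_a$ costs $O(KR/n^2)$ in total, by \eqref{eq:count} and \eqref{eq:selected}.
\item At level $j$, the sum of the terms $\gamma A_a$ over selected nodes in $[0,t]$ differs by $O(KR/n^2)$ from the sum of all $A_{a_{I,i}}$ over free nodes in $[0,t]$. For the groups inside $[0,t]$ this is Lemma \ref{lem:bg}. At most one further group is involved, and it contributes $O(KR/n^2)$ to either sum. By \eqref{eq:count}, the sum over free nodes is $\mathcal C_j+O(\sqrt KR/n^2)$.
\end{itemize}
Thus $A(t)$ equals the left side of \eqref{eq:tele} up to $O(KR/n^2)$. This proves \eqref{eq:goal}.
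\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Recall $\rho(x)=\max\{1,|x|_\infty\}$. For $n$ below a threshold depending on $k,\epsilon,D$, hold a sample with the least $\rho$ for the whole time. Both trajectories are bounded, so \eqref{eq:upper} holds with a large $C$. We may therefore assume that $n$ is large.

\emph{Setting (A).} Let $\Lambda'=\int_0^1\rho(x)\le1+\Lambda$, and change time to $s(t)=\int_0^t\rho(x)/\Lambda'$. Then \eqref{eq:ode} becomes \eqref{eq:mod} with $w=1$, the $m=D+1$ features $u=(1,x)/\rho(x)$, and the fields $\Lambda'f_0,\dots,\Lambda'f_D$. The original time is recovered from $dt=\Lambda'u_1\,ds$.

Apply Proposition \ref{prop:core} with the readout times $s(\T)$ and with $n'=\lfloor n/(Cm^p)\rfloor$ in place of $n$, so that at most $n$ cells are used. For large $n$ we have $n'\ge M$. Give each sample the step $\Lambda'\int wu_1\,ds$, the integral being over its sampling interval, and discard it if this is zero.

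The modulated solution at time $s$ is the solution driven by this thinning at time $\Lambda'\int_0^swu_1$. At $s=s(t)$ with $t\in\T$, this time equals $\Lambda'\int_0^su_1=t$. In particular the steps sum to one, and the proposition gives \eqref{eq:upper}. Also $\int\rho(\tilde x)=\Lambda'\int w=\Lambda'$, as used in Section \ref{sec:cost}.

\emph{Setting (B).} Multiply $f$ by a fixed smooth function of $x$ that equals one on $[-1,1]^D$ and is supported in $(-2,2)^D$. Expand the product in a real Fourier series in $x$. By integration by parts, the coefficients at frequency $\nu$ have $C^k(\R^d)$ norm at most $C_r(1+|\nu|_\infty)^{-r}$ for every $r$, uniformly over $\F$.

For a fixed $\delta>0$, keep the frequencies with $|\nu|_\infty\le n^\delta$. The truncated model has the form \eqref{eq:mod} with $m\le(3n^\delta)^D$ trigonometric features, one of which is the constant $1$. The features do not depend on $f$, and $\sum_i\|f_i\|_{C^k}$ is bounded independently of $n$. Taking $r$ large, the truncation changes $f$ by at most $C_\delta n^{-2}$ on $\R^d\times[-1,1]^D$. By Gr\"onwall's inequality it changes each trajectory by at most a constant times this, for every series in $[-1,1]^D$.

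Use Proposition \ref{prop:core} with $\epsilon/4$ in place of $\epsilon$, and let $p\ge1$ be a common exponent of $m$ in its bounds. Choose $\delta=\epsilon/(4pD)$, so that $m^p\le Cn^{\epsilon/4}$. Then $n'=\lfloor n/(Cm^p)\rfloor\ge cn^{1-\epsilon/4}\ge M$ for large $n$. Give each sample the step $\int w$ over its sampling interval. As before, this is an $n$-step thinning that preserves the readout times. Its error is at most
\[
C\,n^{\epsilon/4}\cdot n^{\epsilon/4}\cdot n^{-2+\epsilon/2}\max\{M,n^{2/(2k+1)}\}+Cn^{-2},
\]
which proves \eqref{eq:upper}.
\end{proof}

\subsection{Proofs in Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set unused coordinates to zero, so that $D=2$ and $d=3$. Put
\[
\omega=\max\{M,\lfloor n^{2/(2k+1)}\rfloor\}\le n,\qquad x^\circ(t)=(\cos\omega t,\sin\omega t).
\]
Let $x$ be the sampling of $x^\circ$ on $N$ equal intervals. Let $y$ be as in the theorem, so that $\|y\|\le1$. Define
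\[
\delta=\err(x,y)+\omega/N,\qquad X(t)=\int_0^tx^\circ,\qquad Y(t)=\int_0^ty,\qquad E=Y-X.
\]
We show that $\delta\ge c\,\omega/n^2$ with $c$ independent of $N$ and $y$. Taking $N$ large then proves the theorem. Write $a\wedge b=a_1b_2-a_2b_1$.

\emph{Step 1: test models.} Let $\zeta$ be a smooth compactly supported function equal to one on the unit disc, and let $\chi:\R\to\R^2$ have $\|\chi\|_{C^k}\le1$. For a small constant $\kappa\in(0,1]$, the class $\F$ contains the models
\begin{align*}
&p'=\kappa x,\qquad r'=\kappa\,\zeta(p)\,p\wedge x&&(p\in\R^2,\ r\in\R),\\
&p'=\kappa,\qquad\ \ r'=\kappa^{k+1}\chi(p/\kappa)^\top x&&(p,r\in\R).
\end{align*}
Replacing $x$ by $x^\circ$ changes their solutions by at most $C\omega/N$. Hence, for all such $\chi$,
\begin{equation}\label{eq:tests}
\max_{s\in\T}\|E(s)\|+\Big|\int_0^1(Y\wedge y-X\wedge x^\circ)\Big|+\Big|\int_0^1\chi^\top E'\Big|\le C\delta.
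\end{equation}

\emph{Step 2: $E'$ is large.} Divide $[0,1]$ into $2n$ equal intervals. On at least $n$ of them, $y$ is constant. On such an interval $Q$, since $\omega|Q|\le1/2$,
\[
\int_Q\|y-x^\circ\|^2\ge\frac1{2|Q|}\int_Q\int_Q\|x^\circ(t)-x^\circ(s)\|^2\,ds\,dt\ge c\,\omega^2|Q|^3.
\]
Therefore
\begin{equation}\label{eq:large}
\|E'\|_{L^2}\ge c\,\omega/n.
\end{equation}

\emph{Step 3: the area.} Let $\xi=\omega^{-1}(\sin\omega t,-\cos\omega t)$. Then $\xi'=x^\circ$ and $E'\wedge\xi=-\omega^{-1}(x^\circ)^\top E'$. Integrating by parts twice,
\[
\int_0^1(Y\wedge y-X\wedge x^\circ)=X(1)\wedge E(1)+2E(1)\wedge\xi(1)+\frac2\omega\int_0^1(x^\circ)^\top E'+\int_0^1E\wedge E'.
\]
From $\|x^\circ+E'\|\le1=\|x^\circ\|$ we get $2(x^\circ)^\top E'\le-\|E'\|^2$. With \eqref{eq:tests}, this gives
\begin{equation}\label{eq:area}
\omega^{-1}\|E'\|_{L^2}^2\le C\delta+\|E\|_{L^2}\|E'\|_{L^2}.
\end{equation}

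\emph{Step 4: $E$ is small.} We claim that
\begin{equation}\label{eq:poincare}
\|E\|_{L^2}\le\frac1{2\omega}\|E'\|_{L^2}+C\delta\,\frac n\omega.
\end{equation}
Let $Q_l=[\frac l{2\omega},\frac{l+1}{2\omega}]$ for $0\le l<2\omega$, and let $e_l$ be any weighted average of $E$ over $Q_l$. On $Q_l$ we have $\|E-e_l\|\le\int_{Q_l}\|E'\|$. By the Cauchy--Schwarz inequality,
\[
\|E\|_{L^2}\le\frac1{2\omega}\|E'\|_{L^2}+\Big(\frac1{2\omega}\sum_l\|e_l\|^2\Big)^{1/2}.
\]
If $\omega=M$, one endpoint of each $Q_l$ lies in $\T\cup\{0\}$. Take $e_l$ to be the value of $E$ there. By \eqref{eq:tests}, the last term is at most $C\delta\le C\delta n/\omega$.

Otherwise $\omega^{k+1/2}\le n$. Fix a smooth probability density $\varphi$ supported in $(0,1)$, and take $e_l=2\omega\int\varphi(2\omega t-l)E(t)\,dt$. Choose unit vectors $\theta_l$ with $\theta_l^\top e_l=\|e_l\|$, and put
\[
\chi(t)=c_k(2\omega)^{1-k}\int_t^\infty\sum_l\varphi(2\omega s-l)\,\theta_l\,ds.
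\]
For a small constant $c_k$ we have $\|\chi\|_{C^k}\le1$. Since $\chi(1)=0$ and $E(0)=0$,
\[
\int_0^1\chi^\top E'=c_k(2\omega)^{-k}\sum_l\|e_l\|.
\]
By \eqref{eq:tests}, $\sum_l\|e_l\|\le C\omega^k\delta$. The last term above is then at most $C\omega^{k-1/2}\delta\le C\delta n/\omega$. This proves \eqref{eq:poincare}.

\emph{Step 5: conclusion.} Insert \eqref{eq:poincare} into \eqref{eq:area} and use \eqref{eq:large}:
\[
\frac1{2\omega}\|E'\|_{L^2}^2\le C\delta+C\delta\,\frac n\omega\|E'\|_{L^2}\le C'\delta\,\frac n\omega\|E'\|_{L^2}.
\]
Hence $\delta\ge c\|E'\|_{L^2}/n\ge c'\omega/n^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
For the first claim take $x_j=(j-1)/N$. The integral of $x$ is $\frac12-\frac1{2N}$. The integral of the thinning is a left Riemann sum of the function $t$, so it equals $\frac12-\frac12\sum_l\Delta_l^2\le\frac12-\frac1{2n}$.

For the second claim, consider the series with $x_j=0$ for odd $j$ and $x_j=\pm1$ for even $j$. They all have the same slopes, so the rule returns the same indices and steps for all of them. Put $+1$ at the kept even indices, and put either $+1$ at all other even indices or $-1$ at all of them. These two series have the same thinning, and their integrals differ by at least $1-2n/N$. The error on one of them is at least half of this.
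\end{proof}

\end{document}
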